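# Short proofs of the personalized communication lower bound and the $\mathcal O(k^{-2})$ rate of damped Newton methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short, self-contained proofs of two central results of S. Hanzely's dissertation *Adaptive Optimization Algorithms for Machine Learning*, with their original constants:

1. the **communication lower bound** for personalized federated learning,
2. the **global $\mathcal O(k^{-2})$ rate** of the damped Newton method `AICN` and its sketched version `SGN`.

The existing proof of the first result uses a transfer matrix, two case distinctions and computer algebra. We replace them by one identity for orthogonal projectors, which lets us prescribe the minimizer in advance. The second result follows, for both methods at once, from one scalar inequality and one telescoping sum.

## 1 Introduction

Two basic questions about a training problem are how much communication it requires and how fast a simple method solves it from an arbitrary starting point. The dissertation of S. Hanzely (2023a) addresses both.

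It collects five papers and does not name a single main theorem, so we treat the two natural candidates.

- Theorem 12 (Chapter 2), first published by F. Hanzely et al. (2020a), is the lower bound behind the optimality of the proposed federated algorithms.
- Theorems 26 and 29 (Chapters 5 and 6), first published by S. Hanzely et al. (2022) and S. Hanzely (2023b), give the $\mathcal O(k^{-2})$ rate announced in the abstract.

We use no lemma of the dissertation and no external result beyond calculus and linear algebra.

### 1.1 Related work

**Lower bounds.** Hard quadratics built on a path go back to Nesterov (2018). Arjevani and Shamir (2015) gave the odd and the even edges of the path to different machines, so that each communication reveals one new coordinate. We use their splitting and their counting argument.

Personalization adds a difficulty: the clients have different optimal models, which satisfy coupled recurrences. F. Hanzely et al. (2020a) solve these with a $2\times2$ transfer matrix and check its eigenvectors and the resulting inequalities in MATLAB and Mathematica. Sadiev et al. (2021) extended the bound to networks. Our construction is motivated by the fact that each optimal local model is a proximal point of the average model (F. Hanzely and Richtárik, 2020; Dinh et al., 2020).

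**Newton methods.** Comparing a cubic step with a point on the segment towards the solution is due to Nesterov and Polyak (2006). Cubic weights for the resulting recurrence appear in Doikov and Nesterov (2020), and with an additive offset in F. Hanzely et al. (2020b).

The work closest to our second proof is Zozoulenko et al. (2026). They show that an inexact Newton direction retains a fraction of the guaranteed decrease equal to a squared cosine, and our Lemma 3 is a form of their contracting-point inequality. They obtain it by identifying and comparing the minima of a restricted and an unrestricted cubic model, and then analyze two phases of the iteration.

### 1.2 Contributions

- **Prescribed minimizer:** When each local Hessian has only the eigenvalues $\mu$ and $L_1$, all optimal local models are explicit images of one freely chosen vector (Lemma 1). This is our main simplification, and Table 1 lists what it removes.

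- **A bound for every client:** Theorem 1 holds for each client separately, in a dimension independent of the condition number.

- **One proof for `AICN` and `SGN`:** Theorem 2 contains both rates. Its proof needs no multivariate subproblem, no third moment of a projection and no division into phases. The gain here is smaller than for Theorem 1, since the proof shortens the ideas credited above and does not replace them.

**Table 1:** The two proofs of the communication lower bound.

| | F. Hanzely et al. (2020a); S. Hanzely (2023a) | This work |
|---|---|---|
| Minimizer | eigenvector of a transfer matrix | prescribed |
| Even and odd $n$ | two constructions | one construction |
| $L_1$ versus $\lambda+\mu$ | two cases | no cases |
| End of the path | tuned boundary coefficient | no boundary term |
| Computer algebra | yes | no |
| Dimension | sufficiently large | $5(k+3)$ |

Sections 2 and 3 give the constructions and statements. Complete proofs are in Appendices A and B.

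## 2 Lower complexity bound on communication

### 2.1 Objective and oracle

Client $i\in\{1,\dots,n\}$ holds a loss $f_i:\mathbb R^d\to\mathbb R$ and a model $x_i$. With $\bar x=\frac1n\sum_i x_i$, the personalized objective is
$$F(x)=\frac1n\sum_{i=1}^n f_i(x_i)+\frac{\lambda}{2n}\sum_{i=1}^n\|x_i-\bar x\|^2 .$$
We denote its minimizer by $x^\star=[x_1^\star,\dots,x_n^\star]$.

**Assumption 1.** Client $i$ keeps a subspace $V_i$, initially $\operatorname{Span}(x_i^0)$, which contains its current iterate. Each iteration is of one of two kinds.

- A *local* iteration adds $\nabla f_i(z)$ and $\operatorname{prox}_{\beta f_i}(z)$ to every $V_i$. Each client chooses its own $z\in V_i$ and $\beta\ge0$.
- A *communication* replaces every $V_i$ by $V_1+\dots+V_n$.

Let $C(k)$ be the number of communications among the first $k$ iterations. Assumption 1 covers the proximal and gradient oracles of the dissertation. It also covers the summand oracle, by taking all summands of $f_i$ equal to $f_i$.

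**Theorem 1.** *Let $n\ge2$, $k\ge0$, $L_1>\mu>0$ and $\lambda>0$, and put*
$$\epsilon=\max\left\{\sqrt{\frac\mu\lambda},\sqrt{\frac{\mu}{L_1-\mu}}\right\}.$$
*There are $L_1$-smooth, $\mu$-strongly convex quadratics $f_1,\dots,f_n$ on $\mathbb R^{5(k+3)}$, with $x^\star\neq0$, such that every algorithm obeying Assumption 1 and started at $x^0=0$ satisfies*
$$\|x_i^k-x_i^\star\|^2\ge\frac45\,e^{-2(C(k)+3)\sqrt{12\epsilon^2+6\epsilon^4}}\,\|x_i^0-x_i^\star\|^2\qquad\text{for all } i. \tag{1}$$
*In particular, if $1-10\epsilon\ge0$, then*
$$\|x^k-x^\star\|^2\ge\frac14(1-10\epsilon)^{C(k)+1}\|x^0-x^\star\|^2. \tag{2}$$

**Remark.** Inequality (2) is Theorem 12 of the dissertation. The conditions $n\ge2$ and $1-10\epsilon\ge0$ are implicit there. A single client needs no communication, and the original proof raises the lower estimate $1-10\epsilon$ of an eigenvalue to a power. Inequality (1) places no restriction on $\epsilon$.

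### 2.2 The hard instance

Let $d=5(k+3)$ and $u_j=(e_j-e_{j+1})/\sqrt2$ for $1\le j<d$. The vectors $u_j$ of a given parity are orthonormal, so
$$\mathbf P_{\rm odd}=\sum_{j\text{ odd}}u_ju_j^\top,\qquad \mathbf P_{\rm even}=\sum_{j\text{ even}}u_ju_j^\top$$
are orthogonal projectors. The matrix $\Delta=2(\mathbf P_{\rm odd}+\mathbf P_{\rm even})$ is the Laplacian of the path on $d$ vertices.

Put $m=\lfloor n/2\rfloor$. Set $\mathbf P_i=\mathbf P_{\rm odd}$ for $m$ clients, $\mathbf P_i=\mathbf P_{\rm even}$ for $m$ others, and $\mathbf P_i=0$ for the remaining client, if there is one. Define
$$\rho=\frac{L_1-\mu}{L_1+\lambda}\in(0,1),\qquad \kappa=\frac{\lambda\rho m}{2n\mu},\qquad\text{so that}\qquad \frac{\lambda\rho}{n}\sum_{i=1}^n\mathbf P_i=\mu\kappa\Delta. \tag{3}$$
For a vector $v\in\mathbb R^d$, the local losses are
$$f_i(z)=\frac\mu2\|z\|^2+\frac{L_1-\mu}{2}\|\mathbf P_iz\|^2-\langle b,z\rangle,\qquad b=\mu(v+\kappa\Delta v). \tag{4}$$
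The Hessian $\mathbf H_i=\mu\mathbf I+(L_1-\mu)\mathbf P_i$ has its eigenvalues in $\{\mu,L_1\}$. Hence $f_i$ is $L_1$-smooth and $\mu$-strongly convex.

**Lemma 1 (Prescribed minimizer).** *For every $v$, the minimizer of $F$ is given by $x_i^\star=v-\rho\mathbf P_iv$.*

We now choose a slowly decaying $v$ for which $b$ is supported on the first coordinate:
$$v_j=\cosh\big((d+\tfrac12-j)\theta\big),\qquad\text{where }\theta>0\text{ solves }\ 2\cosh\theta-2=\frac1\kappa. \tag{5}$$

**Lemma 2 (One coordinate per communication).** *With the choice (5) and $x^0=0$, we have $x_i^k\in\operatorname{Span}(e_1,\dots,e_{C(k)+2})$ for every $i$.*

Theorem 1 follows by estimating the part of $x_i^\star$ outside this subspace.

## 3 Global convergence of damped Newton methods

### 3.1 Algorithm and assumptions

Let $f:\mathbb R^d\to\mathbb R$ have a positive definite Hessian everywhere and a minimizer $x^*$, and write $f^*=f(x^*)$. The local norms are
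$$\|h\|_x=\langle\nabla^2f(x)h,h\rangle^{1/2},\qquad \|g\|_x^*=\langle g,\nabla^2f(x)^{-1}g\rangle^{1/2}.$$

**Definition 1** (S. Hanzely et al., 2022). The function $f$ is *$M$-semi-strongly self-concordant* if
$$\|(\nabla^2f(y)-\nabla^2f(x))h\|_x^*\le M\|y-x\|_x\|h\|_x\qquad\text{for all }x,y,h .$$

Fix $L\ge M$. The dissertation writes $L_{\rm est}$ for $L$ and $L_{\rm semi}$ for $M$. At the iterate $x^k$, with $g=\nabla f(x^k)$ and $\mathbf H=\nabla^2f(x^k)$, the method `SGN` draws a sketch matrix $\mathbf S$ and sets
$$w^k=\mathbf S(\mathbf S^\top\mathbf H\mathbf S)^\dagger\mathbf S^\top g,\qquad \sigma_k=\|w^k\|_{x^k},\qquad \alpha_k=\frac{2}{1+\sqrt{1+2L\sigma_k}},\qquad x^{k+1}=x^k-\alpha_kw^k. \tag{6}$$
The method `AICN` is the case $\mathbf S=\mathbf I$.

Let $\gamma_k=\|g\|_{x^k}^*$ be the Newton decrement. The identity $\mathbf B^\dagger\mathbf B\mathbf B^\dagger=\mathbf B^\dagger$ and the Cauchy–Schwarz inequality give
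$$\sigma_k^2=\langle g,w^k\rangle\qquad\text{and}\qquad\sigma_k\le\gamma_k. \tag{7}$$

**Assumption 2.** There is $p\in(0,1]$ such that $\mathbb E[\sigma_k^2\mid x^0,\dots,x^k]\ge p\gamma_k^2$ for all $k$.

The dissertation assumes that $\mathbf Q=\mathbf S(\mathbf S^\top\mathbf H\mathbf S)^\dagger\mathbf S^\top\mathbf H$ has mean $\frac\tau d\mathbf I$. Since $\sigma_k^2=\langle g,\mathbf Q\mathbf H^{-1}g\rangle$, that condition implies Assumption 2 with $p=\tau/d$.

### 3.2 Convergence results

**Lemma 3 (One-step decrease).** *Let $f$ be $M$-semi-strongly self-concordant, $L\ge M$ and $x^k\ne x^*$. Then for every $y\in\mathbb R^d$,*
$$f(x^k)-f(x^{k+1})\ge\frac{\sigma_k^2}{\gamma_k^2}\left(f(x^k)-f(y)-\frac{L+M}{6}\|y-x^k\|_{x^k}^3\right).$$

Taking $y=x^k$ shows that the method is monotone. The iterates therefore stay in the level set $\mathcal Q=\{x:f(x)\le f(x^0)\}$.

**Theorem 2.** *Let $f$ be $M$-semi-strongly self-concordant, let $L\ge M$, and let Assumption 2 hold. Let $k\ge1$, and let $D$ be a constant with $\|x^j-x^*\|_{x^j}\le D$ almost surely for all $j<k$. Then the iterates (6) satisfy*
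$$\mathbb E[f(x^k)-f^*]\le\frac{4(1-p)\,(f(x^0)-f^*)}{p^3k^3}+\frac{9(L+M)D^3}{2p^2k^2}.$$

Both rates of the dissertation are special cases.

- **`SGN`:** Take $p=\tau/d$ and $D=\sup_{x,y\in\mathcal Q}\|x-y\|_x$. This gives Theorem 29, with an additional factor $1-\tau/d$ in the first term.

- **`AICN`:** For $p=1$ the first term vanishes and $f(x^k)-f^*\le9LD^3/k^2$, which gives Theorem 26. The second form of that theorem follows from the bound $\|x-x^*\|_x^2\le\|x-x^*\|_{x^*}^2+L\|x-x^*\|_{x^*}^3$, a direct consequence of Definition 1.

**Remark.** The condition $L\ge M$ is used only for the upper Taylor bound along the step. It suffices that $L$ bound the constant of Definition 1 for $y-x$ and $h$ in the range of each sketch.

## Appendix A: Proofs for Section 2

### A.1 Proof of Lemma 1

Since $\mathbf P_i^2=\mathbf P_i$ and $\rho(L_1+\lambda)=L_1-\mu$,
$$(\mathbf H_i+\lambda\mathbf I)(\mathbf I-\rho\mathbf P_i)=(\mu+\lambda)\mathbf I .$$
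Put $x_i=v-\rho\mathbf P_iv$. By (3), $\lambda\bar x=\lambda v-\mu\kappa\Delta v$. Therefore
$$n\nabla_{x_i}F(x)=(\mathbf H_i+\lambda\mathbf I)x_i-\lambda\bar x-b=\mu v+\mu\kappa\Delta v-b=0 .$$
As $F$ is strongly convex, $x$ is its unique minimizer. $\square$

### A.2 Proof of Lemma 2

Write $E_j=\operatorname{Span}(e_1,\dots,e_j)$. Extending (5) to $j=d+1$ gives $v_{d+1}=v_d$. Hence for $2\le j\le d$,
$$(\Delta v)_j=2v_j-v_{j-1}-v_{j+1}=(2-2\cosh\theta)v_j=-v_j/\kappa .$$
By (4), this means $b\in E_1$.

The matrix $\mathbf H_i$ is block diagonal, with blocks of one or two consecutive coordinates. So for each $1\le j<d$, one of $E_j$ and $E_{j+1}$ is invariant under $\mathbf H_i$. That subspace contains $b$, and is therefore preserved by both maps
$$\nabla f_i(z)=\mathbf H_iz-b,\qquad \operatorname{prox}_{\beta f_i}(z)=(\mathbf I+\beta\mathbf H_i)^{-1}(z+\beta b).$$

Consequently, if all $V_i$ lie in $E_j$, then they lie in $E_{j+1}$ after any run of consecutive local iterations, and in $E_j$ after a communication. They start in $E_1$, and the first $k$ iterations contain at most $C(k)+1$ runs of local iterations. $\square$

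### A.3 Proof of Theorem 1

By (5), $v_j\ge v_{j+1}\ge e^{-\theta}v_j>0$ for $1\le j<d$.

By Lemma 1, $\|x_i^\star\|\le\|v\|$, and the $j$-th coordinate of $x_i^\star$ is either $v_j$ or $(1-\frac\rho2)v_j+\frac\rho2v_{j\pm1}$. For $j<d$ this coordinate is at least $v_{j+1}$. In particular, $x_i^\star\ne0$.

Let $N=C(k)+3\le d/5$. By Lemma 2, the coordinates of $x_i^k$ with index at least $N$ vanish. Thus
$$\|x_i^k-x_i^\star\|^2\ \ge\ \sum_{j=N+1}^{d}v_j^2\ \ge\ e^{-2\theta N}\sum_{j=1}^{d-N}v_j^2\ \ge\ \frac45e^{-2\theta N}\|v\|^2\ \ge\ \frac45e^{-2\theta N}\|x_i^\star\|^2,$$
where the third inequality holds because $v$ is decreasing. Since $n\le3m$,
$$\theta^2\le2\cosh\theta-2=\frac1\kappa\le\frac{6\mu(L_1+\lambda)}{\lambda(L_1-\mu)}=6\left(\frac\mu\lambda+\frac{\mu}{L_1-\mu}+\frac{\mu^2}{\lambda(L_1-\mu)}\right)\le12\epsilon^2+6\epsilon^4 .$$
This proves (1).

If $\epsilon\le\frac1{10}$, then $2\theta\le7\epsilon$, so $2\theta N\le10\epsilon(C(k)+1)+1.1$. Summing over the clients and using $\frac45e^{-1.1}>\frac14$ and $e^{-10\epsilon}\ge1-10\epsilon\ge0$ gives (2). $\square$

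## Appendix B: Proofs for Section 3

### B.1 Proof of Lemma 3

We drop the index $k$. The remainder of the second-order Taylor expansion at $x$ is
$$\int_0^1(1-t)\langle(\nabla^2f(x+th)-\nabla^2f(x))h,h\rangle\,dt,$$
so Definition 1 gives
$$\left|f(x+h)-f(x)-\langle g,h\rangle-\tfrac12\|h\|_x^2\right|\le\tfrac M6\|h\|_x^3. \tag{8}$$

The function $q(s)=\sigma s-\frac12s^2-\frac L6s^3$ is concave on $[0,\infty)$. The stepsize in (6) satisfies $\alpha+\frac L2\sigma\alpha^2=1$. Hence $q'(\alpha\sigma)=0$, and $\alpha\sigma$ maximizes $q$.

Put $c=\sigma/\gamma\in[0,1]$ and $r=\|y-x\|_x$. Then
$$\begin{aligned}
f(x)-f(x-\alpha w)&\ge q(\alpha\sigma)&&\text{by (7), (8) and }L\ge M\\
&\ge q(cr)&&\text{since }\alpha\sigma\text{ maximizes }q\\
&\ge c^2\left(\gamma r-\tfrac12r^2-\tfrac L6r^3\right)&&\text{since }\sigma=c\gamma\text{ and }c^3\le c^2\\
&\ge c^2\left(f(x)-f(y)-\tfrac{L+M}6r^3\right)&&\text{by }\gamma r\ge-\langle g,y-x\rangle\text{ and (8).}\qquad\square
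\end{aligned}$$

### B.2 Proof of Theorem 2

Let $K=(L+M)D^3/6$ and $\delta_j=\mathbb E[f(x^j)-f^*]$. Fix $j<k$ and $\eta\in[0,1]$.

Apply Lemma 3 with $y=x^j+\eta(x^*-x^j)$. By convexity and monotonicity, step $j$ decreases $f$ by at least $(\sigma_j/\gamma_j)^2\max\{B,0\}$, where $B=\eta(f(x^j)-f^*)-K\eta^3$. By Assumption 2, the conditional expected decrease is at least $pB$. This also holds if $x^j=x^*$, since then the iterate does not move and $B\le0$. Hence
$$\delta_{j+1}\le(1-p\eta)\delta_j+pK\eta^3. \tag{9}$$

Define $A_j=4(1-p)+(pj)^3$, and put
$$t=p(j+1),\qquad a=\frac{A_{j+1}-A_j}{p}=3t^2-3pt+p^2\in(0,3t^2],\qquad\eta=\frac a{A_{j+1}} .$$
We have $3t^2-t^3=4-(t-2)^2(t+1)\le4$ and $(1-t)^3\le(1-p)^3\le1-p$. Therefore
$$a-t^3=(1-p)(3t^2-t^3)+p\left((1-t)^3-(1-p)\right)\le4(1-p),$$
which says that $\eta\le1$.

Multiplying (9) by $A_{j+1}$ and using $A_{j+1}\ge t^3$ yields
$$A_{j+1}\delta_{j+1}\le A_j\delta_j+pK\frac{a^3}{A_{j+1}^2}\le A_j\delta_j+27pK .$$
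Summing over $j<k$ gives
$$(pk)^3\delta_k\le A_k\delta_k\le4(1-p)\delta_0+27Kpk,$$
and dividing by $(pk)^3$ proves the theorem. $\square$
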